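\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newcommand\bE{\mathbb{E}}
\newcommand\bR{\mathbb{R}}
\newcommand\cD{\mathcal{D}}
\newcommand\cL{\mathcal{L}}
\newcommand\ud{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[A sharp criterion for monotone stopping boundaries]{A sharp criterion for monotone stopping boundaries\\ of time-inhomogeneous diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
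We ask when the value of a finite-horizon stopping problem for the diffusion $\ud X=\mu(t,X)\ud t+\sigma(t,X)\ud W$ is non-increasing in time, so that the stopping region grows. The equation is assumed to be well posed, with coefficients that are continuous in space and of linear growth. Rewards are continuous and satisfy the usual integrability condition. We prove that the value is non-increasing for every non-decreasing reward if $\mu/\sigma^2$ is non-increasing in time. For jointly continuous coefficients with $\sigma\neq0$, this condition is also necessary. This extends a theorem of Milazzo to time-dependent volatility and supplies its converse. A second theorem, under convexity conditions on the data, allows the drift to increase in part of the state space and the reward to be non-monotone. It gives monotone stopping regions for the Brownian bridge, and for a class of related pinned diffusions, whatever the shape of the reward.
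\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the optimal stopping, on a finite horizon, of a one-dimensional diffusion whose drift $\mu$ and volatility $\sigma$ both depend on time and space. We look for conditions under which the value function $v(t,x)$ is non-increasing in $t$. The stopping region then grows with time and its boundaries are monotone. Milazzo \cite[Theorem 4.1]{Mil} proved this property for non-decreasing rewards when $\sigma$ does not depend on time and $\mu$ is non-increasing in time. We show that the relevant quantity is $\mu/\sigma^2$. For a well-posed equation with continuous coefficients of linear growth and $\sigma\neq0$, the property holds for all continuous, suitably integrable, non-decreasing rewards \emph{if and only if} this ratio is non-increasing in time. Neither coefficient needs to be monotone by itself. The sufficiency part also allows degenerate volatility and coefficients that are only measurable in time, and it contains the theorem of \cite{Mil}.

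Monotonicity in time is an input to much of the regularity theory of stopping problems. It is used to prove continuity of the boundary \cite{DA15} and of the time derivative of the value \cite{BDM}. For time-homogeneous diffusions the shape of the stopping region is analysed in \cite{JL} and \cite{DA22}. For time-inhomogeneous diffusions, the closest results that we know of, apart from \cite{Mil}, come from option pricing. Ekstr\"om \cite{Eks} studies convexity and time decay of American option prices with a constant interest rate and a time- and level-dependent volatility. O, Jang, Jon, Kim, Kim and Kim \cite{O} consider the American put when the interest rate, dividend rate and volatility depend on time only. They obtain a monotone boundary when the two rates, divided by the squared volatility, are respectively increasing and decreasing. Ratios of this kind also arise from time changes, a technique used to compare value functions in \cite{AJO}, \cite{Hob} and \cite{JT}. We are not aware of an earlier criterion for general coefficients $\mu(t,x)$ and $\sigma(t,x)$, or of a converse.

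The proof in \cite{Mil} orders two solutions that start at different times and are driven by the same Brownian motion. That ordering is lost when $\sigma$ depends on time. We work instead with birth and death chains of the type described in \cite{KD} and argue by backward induction, as is done for the put in \cite{O}. The quantity that we propagate is the \emph{sign} of the generator applied to the value, on the continuation set. This sign is unchanged when the generator is multiplied by a positive function of time and space, and sufficiency in Theorem \ref{thm:main} follows. Necessity comes from an explicit supersolution (Proposition \ref{prop:converse}).

The same induction can carry a second property, namely convexity of the value on the continuation set. Preservation of convexity is classical for convex rewards (see \cite{Eks,Hob,JT}), but here the reward need not be convex. The outcome is Theorem \ref{thm:second}, a counterpart of \cite[Theorem 4.2]{Mil}. The latter assumes a differential inequality for the unknown function $v$. Our assumptions concern the data only, and they allow time-dependent volatility and non-monotone rewards. For the Brownian bridge, monotonicity of the value is proved in \cite{DAM} for the exponential reward and in \cite{Mil} for convex non-decreasing rewards. We obtain it for every continuous reward that satisfies the integrability condition (Proposition \ref{prop:bridge}).

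Because Theorem \ref{thm:main} is an equivalence, it can be used to classify models. We do so for a Brownian motion with an unobserved drift, for which a family of two-point priors is treated in \cite{Mil}. The value is non-increasing in time for all continuous non-decreasing rewards of polynomial growth exactly when any two distinct points in the support of the prior have a non-negative sum (Proposition \ref{prop:prior}).

Section \ref{sec:setting} fixes the setting and Section \ref{sec:chain} develops the discrete tools. The two main theorems are proved in Section \ref{sec:main}. Section \ref{sec:ext} adds discounting and time-dependent rewards, Section \ref{sec:prior} classifies the priors, and Section \ref{sec:examples} contains examples.

\section{The stopping problem and preliminary facts}\label{sec:setting}

Fix $T\in(0,\infty)$. For $(t,x)\in[0,T]\times\bR$, let $X=X^{t,x}$ solve
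\begin{equation}\label{eq:X}
\ud X_s=\mu(s,X_s)\ud s+\sigma(s,X_s)\ud W_s,\qquad s\in[t,T],\qquad X_t=x,
\end{equation}
on a filtered probability space satisfying the usual conditions. The following assumption is in force unless we say otherwise.

\begin{assumption}\label{ass}
The functions $\mu,\sigma:[0,T]\times\bR\to\bR$ are Borel, are continuous in $x$ for each $t$, and satisfy $|\mu(t,x)|+|\sigma(t,x)|\le K(1+|x|)$ for some $K$. For each $(t,x)$, equation \eqref{eq:X} has a weak solution, unique in law.
\end{assumption}

The solution is then Markov with respect to the underlying filtration, and $\sup_s|X_s|$ has moments of all orders (see \cite{EK,SV}). We call $g:\bR\to\bR$ \emph{admissible} if it is continuous and
\begin{equation}\label{eq:int}
\bE\Big[\sup_{s\in[t,T]}|g(X^{t,x}_s)|\Big]<\infty\qquad\text{for all }(t,x).
\end{equation}
For such a reward we set
\begin{equation}\label{eq:v}
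v(t,x):=\sup_{t\le\tau\le T}\bE\big[g(X^{t,x}_\tau)\big],\qquad \cD_t:=\{x\in\bR:v(t,x)=g(x)\},
\end{equation}
where the supremum is over stopping times.

Since $\sigma$ may vanish, we define monotonicity of ratios without dividing. We say that functions $\varphi_1,\dots,\varphi_m$ of $(t,x)$ \emph{decrease relative to $\sigma^2$} if, for all $0\le s<t<T$ and $x\in\bR$, there is $\lambda=\lambda(s,t,x)\ge0$ such that
\begin{equation}\label{eq:rel}
\sigma^2(s,x)=\lambda\sigma^2(t,x)\qquad\text{and}\qquad\varphi_j(s,x)\ge\lambda\varphi_j(t,x),\quad j=1,\dots,m.
\end{equation}
They \emph{increase relative to $\sigma^2$} if their negatives decrease. If $\sigma$ never vanishes, \eqref{eq:rel} says that each $\varphi_j/\sigma^2$ is non-increasing in $t\in[0,T)$. If $\sigma$ does not depend on time, \eqref{eq:rel} holds with $\lambda=1$ whenever each $\varphi_j$ is non-increasing in $t$.

The second main theorem needs a one-sided notion of convexity. Write $y^\pm=\max\{\pm y,0\}$. We say that $g$ is \emph{convex where it rises} on an interval $J$ if, for some $y_0\in[-\infty,\infty]$, it is non-increasing on $J\cap(-\infty,y_0]$, and non-decreasing and convex on $J\cap[y_0,\infty)$. We say that $g$ is \emph{convex where it falls} on $J$ if $x\mapsto g(-x)$ is convex where it rises on $-J$. Convex functions have both properties. Every non-increasing function has the first, and every non-decreasing function has the second.

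Let $g$ be continuous, write $g[x,y]:=(g(y)-g(x))/(y-x)$, and let $x<y<z$ lie in the closure of $J$. The two properties imply, respectively,
\begin{equation}\label{eq:chord}
g[x,y]^+\le g[y,z]^+\qquad\text{and}\qquad g[x,y]^-\ge g[y,z]^-.
\end{equation}
The first inequality is trivial if $g(y)\le g(x)$. Otherwise $y>y_0$ and $g[x,y]\le g[x\vee y_0,y]\le g[y,z]$. The second follows by reflection.

We introduce the open sets
$$J_\pm:=\{x\in\bR:\mu^\pm(t,x)>0\text{ for some }t\}$$
and the following two conditions.
\begin{itemize}
\item[$(H_+)$] The function $\mu^+(t,\cdot)$ is convex for every $t$, and $g$ is convex where it rises on each component of $J_+$.
\item[$(H_-)$] The function $\mu^-(t,\cdot)$ is convex for every $t$, and $g$ is convex where it falls on each component of $J_-$.
\end{itemize}
Under $(H_\pm)$ the complement of $J_\pm$ is convex, so $\partial J_\pm$ has at most two points.

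The next lemma will let us restrict attention to rewards of linear growth.

\begin{lemma}\label{lem:trunc}
Let $g$ be admissible. For large $R$, let $g_R$ be a continuous function that equals $g$ on $[-R,R]$ and such that $g_R(y)$ lies between $g(\pm R)$ and $g(y)$ when $\pm y>R$. Then the value function of $g_R$ converges pointwise to $v$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Let $R>|x|$. A path of $X=X^{t,x}$ that goes beyond $\pm R$ visits $\pm R$. Hence
$$\sup_s|g_R(X_s)-g(X_s)|\le2\sup_s|g(X_s)|\,\mathbf 1_{\{\sup_s|X_s|>R\}},$$
and the right-hand side tends to $0$ in $L^1$ by \eqref{eq:int}.
\end{proof}

\section{A discrete comparison principle}\label{sec:chain}

To cover Section \ref{sec:ext} at the same time, we approximate a more general problem. Let $r:[0,T]\to[0,\infty)$ be bounded and Borel, let $f:[0,T]\times\bR\to\bR$ be Borel and continuous in $x$, and let $g$ be continuous. Throughout this section $f$ and $g$ have polynomial growth in $x$, uniformly in $t$. Put
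\begin{equation}\label{eq:V}
V(t,x):=\sup_{t\le\tau\le T}\bE[G_\tau],\qquad
G_s:=\int_t^s\e^{-\int_t^\theta r}f(\theta,X^{t,x}_\theta)\ud\theta+\e^{-\int_t^s r}g(X^{t,x}_s).
\end{equation}

Fix a finite set $F\subset\bR$. For each large $n$, choose an increasing grid $(x_i)_{i\in\mathbb Z}$ that contains $F$ and whose gaps $h_i:=x_{i+1}-x_i$ satisfy
\begin{equation}\label{eq:grid}
\frac{1+|x_i|}{2n}\le h_{i-1},\,h_i\le\frac{4(1+|x_i|)}{n}.
\end{equation}
For instance, apply $\psi(y)=\operatorname{sgn}(y)(\e^{|y|}-1)$ to a grid that contains $\psi^{-1}(F)$ and has gaps in $[1/n,2/n]$. We usually omit $n$ from the notation.

Let $N:=n^3$, $\delta:=T/N$ and $I_k:=[k\delta,(k+1)\delta)$. We choose times $s_k\in I_k$ so that, for every $R>0$ and $\varphi\in\{\mu,\sigma,f,r\}$,
\begin{equation}\label{eq:sample}
\lim_{n\to\infty}\sum_{k=0}^{N-1}\int_{I_k}\sup_{|x|\le R}|\varphi(s_k,x)-\varphi(t,x)|\ud t=0.
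\end{equation}
To see that this is possible, regard $\Phi(t):=(\mu,\sigma,f,r)(t,\cdot)$ as a Borel map into the separable space $C(\bR;\bR^4)$, with a bounded metric $\varrho$ for locally uniform convergence. Then
$$\delta^{-1}\sum_k\int_{I_k}\int_{I_k}\varrho(\Phi(s),\Phi(t))\,\ud t\,\ud s\longrightarrow0.$$
This is clear for step functions and follows in general by approximation in $L^1$. It suffices to pick $s_k$ at which the inner integral does not exceed its average over $I_k$.

For a function $u$ on the grid, write $u_i:=u(x_i)$, $D_iu:=(u_{i+1}-u_i)/h_i$ and $\Delta_iu:=D_iu-D_{i-1}u$. Define
\begin{equation}\label{eq:L}
(L_ku)_i:=a_i\Delta_iu+p_iD_iu-q_iD_{i-1}u,
\end{equation}
where the coefficients, which also depend on $k$, are
$$a_i:=\frac{\sigma^2(s_k,x_i)}{h_{i-1}+h_i},\qquad p_i:=\mu^+(s_k,x_i),\qquad q_i:=\mu^-(s_k,x_i).$$
We take $n$ so large that, for all $i$ and $k$,
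\begin{equation}\label{eq:CFL}
\delta\Big(\frac1{h_{i-1}}+\frac1{h_i}\Big)\Big(a_i+\sum_{|j-i|\le1}(p_j+q_j)\Big)\le\frac12 .
\end{equation}
This is possible because the left-hand side is $O(\delta n^2)$, by \eqref{eq:grid} and linear growth.

The operator $Q_k:=\mathrm{Id}+\delta L_k$ is the transition operator of a chain that moves up with probability $\pi^+_i=\delta(a_i+p_i)/h_i$ and down with probability $\pi^-_i=\delta(a_i+q_i)/h_{i-1}$. It maps non-decreasing functions to non-decreasing functions, since $\pi_i^\pm\le1/2$ and
\begin{align*}
(Q_ku)_{i+1}-(Q_ku)_i={}&(1-\pi_i^+-\pi_{i+1}^-)(u_{i+1}-u_i)\\
&+\pi^+_{i+1}(u_{i+2}-u_{i+1})+\pi_i^-(u_i-u_{i-1}).
\end{align*}
The discrete value functions are given by
\begin{equation}\label{eq:scheme}
u^N:=g,\qquad u^k:=\max\{g,\Psi_ku^{k+1}\},\qquad\Psi_ku:=\frac{Q_ku+\delta f(s_k,\cdot)}{1+\delta r(s_k)}.
\end{equation}
Their convergence is of a standard kind (cf.\ \cite{KD}). We give the argument under our assumptions.

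\begin{lemma}\label{lem:conv}
If $k_n\delta\to t$ and the grid points $y_n$ converge to $x$, then $u^{k_n}(y_n)\to V(t,x)$. In particular, $V$ is continuous.
\end{lemma}

\begin{proof}
Let $Z^n$ be the chain started from $y_n$ at step $k_n$. Then $u^{k_n}(y_n)$ is the value of optimally stopping
$$G^n_l:=\sum_{j=k_n}^{l-1}\delta\,\Gamma_{j+1}f(s_j,Z^n_j)+\Gamma_l\,g(Z^n_l),\qquad\Gamma_l:=\prod_{j=k_n}^{l-1}(1+\delta r(s_j))^{-1}.$$
We view $Z^n$ and $G^n$ as step functions on $[0,T]$. All processes are taken to be constant before their starting times.

\textit{Step 1.} Given $Z^n_k=x_i$, the next increment $\xi$ satisfies
$$\bE\xi=\delta\mu(s_k,x_i),\qquad\bE\xi^2=\delta\big(\sigma^2(s_k,x_i)+p_ih_i+q_ih_{i-1}\big),\qquad|\xi|\le4(1+|x_i|)/n.$$
Thus $\bE|\xi|^m\le C_m\delta(1+|x_i|)^m$ for $m\ge2$. The Burkholder--Rosenthal and Gronwall inequalities bound every moment of $\sup|Z^n|$ uniformly in $n$. By Aldous' criterion $(Z^n)$ is tight, and its limit points are continuous because the largest jump tends to $0$ in probability. For $\phi\in C_c^\infty(\bR)$, Taylor's formula gives, uniformly on the grid and in $k$,
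$$L_k\phi=\mu(s_k,\cdot)\phi'+\tfrac12\sigma^2(s_k,\cdot)\phi''+O(1/n).$$
By \eqref{eq:sample} and continuity of the coefficients in $x$, every limit point solves the martingale problem of \eqref{eq:X}. Uniqueness and another use of \eqref{eq:sample} show that $(Z^n,G^n)$ converges in law to $(X^{t,x},G)$. Moreover, $\sup|G^n|$ is bounded in $L^2$.

\textit{Step 2.} Fix $m\ge1$ and put $\theta_j:=t+j(T-t)/m$. Choose integers $k_n=k_n^0\le\dots\le k_n^m=N$ with $k_n^j\delta\to\theta_j$. Let $B_j(z)$ be the value for the diffusion started at $(\theta_j,z)$ when stopping is allowed only at $\theta_j,\dots,\theta_m$. Define $B_j^n$ in the same way for the chain, using the steps $k_n^j,\dots,k_n^m$. These functions have polynomial growth, uniformly in $n$.

We claim that $B^n_j(z_n)\to B_j(z)$ whenever the grid points $z_n$ converge to $z$. This holds for $j=m$. By the Markov property, $B_j$ is the maximum of $g$ and the expected payoff from waiting until $\theta_{j+1}$ and then receiving $B_{j+1}$, and likewise for $B_j^n$. The claim therefore passes from $j+1$ to $j$ by Step 1 applied to $(k_n^j,z_n)$, the extended continuous mapping theorem and uniform integrability.

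\textit{Step 3.} Let $\omega_m(G):=\sup\{|G_s-G_{s'}|:|s-s'|\le2T/m\}$. Rounding stopping times up to the next permitted date gives, for large $n$,
$$0\le V(t,x)-B_0(x)\le\bE\,\omega_m(G),\qquad0\le u^{k_n}(y_n)-B_0^n(y_n)\le\bE\,\omega_m(G^n).$$
By Step 1, $\bE\,\omega_m(G^n)\to\bE\,\omega_m(G)$, and the limit tends to $0$ as $m\to\infty$. This proves the convergence. As it holds along all convergent sequences of starting points, $V$ is continuous.
\end{proof}

We now identify two properties that survive one step of \eqref{eq:scheme}. Set
$$A_ku:=L_ku+f(s_k,\cdot)-r(s_k)u,\qquad\text{so that}\qquad\Psi_ku-u=\frac{\delta A_ku}{1+\delta r(s_k)}.$$

\begin{lemma}\label{lem:sign}
Let $u\ge g$ satisfy $A_ku\ge0$ on $\{u>g\}$, and let $\tilde u:=\max\{g,\Psi_ku\}$. Then $\tilde u\ge u$ everywhere and $A_k\tilde u\ge0$ on $\{\tilde u>g\}$.
\end{lemma}

\begin{proof}
On $\{u>g\}$ we have $\tilde u\ge\Psi_ku\ge u$, and elsewhere $\tilde u\ge g=u$. Since $\Psi_k$ preserves order, $\Psi_k\tilde u\ge\Psi_ku=\tilde u$ on $\{\tilde u>g\}$.
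\end{proof}

\begin{lemma}\label{lem:convex}
Let $f=r=0$, and let $u\ge g$ satisfy $L_ku\ge0$ and $\Delta u\ge0$ on $\{u>g\}$. Assume that $(H_+)$ holds and $\partial J_+\subseteq F$. Assume also either that $u$ is non-decreasing, or that $(H_-)$ holds and $\partial J_-\subseteq F$. Then $\tilde u:=\max\{g,Q_ku\}$ satisfies $\Delta\tilde u\ge0$ on $\{\tilde u>g\}$.
\end{lemma}

\begin{proof}
Write $d_j:=D_ju$ and $w:=(L_ku)^+$. Since $L_ku\ge0$ on $\{u>g\}$, we have $\tilde u=u+\delta w$.

\textit{Step 1.} We show that, for every $j$,
\begin{equation}\label{eq:slopes}
p_jd_{j-1}^+\le p_jd_j^+\qquad\text{and}\qquad q_jd_{j-1}^-\ge q_jd_j^-.
\end{equation}
If $u_j>g_j$, both follow from $\Delta_ju\ge0$. If $u_j=g_j$, then $u\ge g$ gives
$$d_{j-1}\le g[x_{j-1},x_j]\qquad\text{and}\qquad d_j\ge g[x_j,x_{j+1}].$$
When $p_j>0$ we have $(x_{j-1},x_{j+1})\subseteq J_+$, because $\partial J_+$ is contained in the grid. The first inequality in \eqref{eq:slopes} then follows from \eqref{eq:chord}. The second follows in the same way from $(H_-)$, and both of its sides vanish if $u$ is non-decreasing.

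\textit{Step 2.} As $p_jq_j=0$, the positive part of the drift term in \eqref{eq:L} is
$$E_j:=(p_jd_j-q_jd_{j-1})^+=p_jd_j^++q_jd_{j-1}^-.$$
If $E_j>0$, then either $p_j>0$ and $d_j>0$, or $q_j>0$ and $d_{j-1}<0$. In both cases \eqref{eq:slopes} gives $\Delta_ju\ge0$, and hence $(L_ku)_j\ge E_j$. It follows that
\begin{equation}\label{eq:wlower}
w_j\ge E_j\qquad\text{for every }j.
\end{equation}
Now fix $i$ with $\tilde u_i>g_i$. We claim that
\begin{equation}\label{eq:wupper}
\Delta_iu\ge0\qquad\text{and}\qquad w_i\le a_i\Delta_iu+E_i.
\end{equation}
The first inequality is assumed if $u_i>g_i$. If $u_i=g_i$, then $(L_ku)_i>0$, so either $a_i\Delta_iu>0$ or $E_i>0$, and again $\Delta_iu\ge0$. The second inequality follows from the first.

\textit{Step 3.} Keeping $i$ fixed, define $\phi_j:=p_jd_i^++q_jd_{i-1}^-$. Then $\phi_i=E_i$. Also $\Delta_i\phi\ge0$, because $\mu^+(s_k,\cdot)$ is convex and either $\mu^-(s_k,\cdot)$ is convex or $d_{i-1}^-=0$. Using \eqref{eq:slopes} at $j=i\pm1$ and $|d_i^\pm-d_{i-1}^\pm|\le\Delta_iu$, we get
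\begin{align*}
E_{i+1}&\ge p_{i+1}d_i^++q_{i+1}d_i^-\ge\phi_{i+1}-q_{i+1}\Delta_iu,\\
E_{i-1}&\ge p_{i-1}d_{i-1}^++q_{i-1}d_{i-1}^-\ge\phi_{i-1}-p_{i-1}\Delta_iu.
\end{align*}
Together with \eqref{eq:wlower} and \eqref{eq:wupper}, this yields
$$\Delta_iw=\frac{w_{i+1}-w_i}{h_i}+\frac{w_{i-1}-w_i}{h_{i-1}}\ge\Delta_i\phi-\Big(\frac{a_i+q_{i+1}}{h_i}+\frac{a_i+p_{i-1}}{h_{i-1}}\Big)\Delta_iu.$$
By \eqref{eq:CFL}, $\Delta_i\tilde u=\Delta_iu+\delta\Delta_iw\ge\frac12\Delta_iu\ge0$.
\end{proof}

\section{Main results}\label{sec:main}

We return to problem \eqref{eq:v}, so that $f=r=0$ and $A_k=L_k$. The first theorem is the criterion announced in the title.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, consider the following statements.
\begin{enumerate}[(a)]
\item The drift $\mu$ decreases relative to $\sigma^2$.
\item For every admissible non-decreasing $g$ and every $x\in\bR$, the map $t\mapsto v(t,x)$ is non-increasing on $[0,T]$.
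\item For every non-decreasing $g\in C^\infty(\bR)$ such that $g'$ has compact support, $\cD_s\subseteq\cD_t$ whenever $s\le t$.
\end{enumerate}
Then \textup{(a)} $\Rightarrow$ \textup{(b)} $\Rightarrow$ \textup{(c)}. If $\mu$ and $\sigma$ are continuous on $[0,T]\times\bR$ and $\sigma$ never vanishes, the three statements are equivalent.
\end{theorem}

The converse is a consequence of the following local statement.

\begin{proposition}\label{prop:converse}
Let Assumption \ref{ass} hold, and let $J$ be an open interval such that $\mu$ and $\sigma$ are continuous and $\sigma\ne0$ on $[0,T]\times J$. Suppose that
$$\frac{\mu}{\sigma^2}(t_0,z)<\frac{\mu}{\sigma^2}(t_1,z)$$
for some $z\in J$ and $0\le t_0<t_1<T$. Then there is a non-decreasing $g\in C^\infty(\bR)$, with $g'$ compactly supported in $J$, such that $v(t_0,z)=g(z)<v(t_1,z)$.
\end{proposition}

\begin{proof}
We may take $z=0$. Let $\cL:=\partial_t+\mu\partial_x+\frac12\sigma^2\partial_{xx}$, and on $[0,T]\times J$ write $\alpha:=\sigma^2/2$ and $\beta:=\mu/\alpha$. Fix $\gamma$ with $\beta(t_0,0)<\gamma<\beta(t_1,0)$. Choose $\eta,\theta,\rho>0$ with $t_0+\theta<T$, $[-\rho,\rho]\subset J$ and
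$$\beta\le\gamma-\eta\qquad\text{on }[t_0,t_0+\theta]\times[-\rho,\rho].$$
Let $\alpha_0,B>0$ be such that $\alpha\ge\alpha_0$ and $|\beta|\le B$ on $[0,T]\times[-\rho,\rho]$. In particular $|\gamma|\le B$. Fix $\eps\in(0,\rho)$ with $16B\eps\le1$ and $8B\eps^2\le\alpha_0\eta\theta$, and put
$$\varphi(x):=\int_0^x\e^{-\gamma y}\ud y,\qquad\kappa(t):=4B\min\{(t-t_0)/\theta,1\}.$$
On $[t_0,T]\times[-\eps,\eps]$ we have $\frac12\le\varphi'\le2$, $1+\beta x\ge\frac12$ and $0\le2\kappa\eps\le\frac12$.

\textit{Step 1.} We construct a supersolution. Take a non-increasing $C^2$ function $\chi$ on $(-\infty,-\eps]$ that is constant on $(-\infty,-\rho]$ and satisfies
$$\chi(-\eps)=0,\qquad\chi'(-\eps)=-3,\qquad\chi''(-\eps)>3B.$$
Then $\cL\chi$ is bounded, and it is non-negative in a neighbourhood of $-\eps$ that does not depend on $t$. Outside that neighbourhood $\chi$ has a positive lower bound. Hence $\cL\chi+\Lambda\chi\ge0$ for some $\Lambda\ge0$. For $t\in[t_0,T]$ define the bounded continuous function
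$$U(t,x):=\begin{cases}
\varphi(-\eps)-\e^{\Lambda(t-t_0)}\chi(x),&x\le-\eps,\\
\varphi(x)+\kappa(t)(\eps^2-x^2),&|x|\le\eps,\\
\varphi(\eps),&x\ge\eps.
\end{cases}$$
For $|x|>\eps$ we have $\cL U\le0$. For $|x|<\eps$,
$$\cL U=\alpha(\beta-\gamma)\varphi'+\kappa'(\eps^2-x^2)-2\kappa\alpha(1+\beta x).$$
This is at most $-\alpha_0\eta/2+4B\eps^2/\theta\le0$ when $t<t_0+\theta$, and at most $4B\alpha-4B\alpha=0$ when $t>t_0+\theta$. Both kinks of $U(t,\cdot)$ are concave. Indeed, at $-\eps$ the left derivative is at least $3$ and the right derivative is at most $5/2$, while at $\eps$ the left derivative is non-negative and the right derivative is $0$.

The function $U$ is a finite sum of products of a Lipschitz function of $t$ and a difference of convex functions of $x$. Also, $\sigma\partial_xU$ is bounded. The It\^o--Tanaka formula therefore shows that $U(t,X^{t_0,0}_t)$ is a supermartingale.

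\textit{Step 2.} Choose a smooth non-decreasing $g$ that equals $\varphi$ near $0$, is constant on each of $(-\infty,-\eps]$ and $[\eps,\infty)$, and satisfies $g\le\varphi$ on $[-\eps,\eps]$ and $g(-\eps)\le\inf U$. Then $g\le U$, so optional sampling gives $v(t_0,0)\le U(t_0,0)=g(0)$. On the other hand,
$$\cL g(t_1,0)=\alpha(t_1,0)\big(\beta(t_1,0)-\gamma\big)>0.$$
By Dynkin's formula, stopping on exit from a small neighbourhood of $(t_1,0)$ has expected reward greater than $g(0)$. Hence $v(t_1,0)>g(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). By Lemma \ref{lem:trunc}, with $g_R$ constant on each side of $[-R,R]$, it suffices to prove (b) for bounded $g$. Each $u^k$ in \eqref{eq:scheme} is non-decreasing in space, because $Q_k$ preserves this property. We prove by backward induction that
\begin{equation}\label{eq:ind}
L_ku^{k+1}\ge0\qquad\text{on }\{u^{k+1}>g\}.
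\end{equation}
For $k=N-1$ the set is empty. If \eqref{eq:ind} holds for $k$, Lemma \ref{lem:sign} gives $u^k\ge u^{k+1}$, and $L_ku^k\ge0$ on $\{u^k>g\}$. If $k\ge1$, fix $i$ and take $\lambda=\lambda(s_{k-1},s_k,x_i)$ from \eqref{eq:rel}. The coefficients $a_i',p_i',q_i'$ of $L_{k-1}$ satisfy
$$a_i'=\lambda a_i,\qquad p_i'\ge\lambda p_i,\qquad q_i'\le\lambda q_i.$$
As the slopes of $u^k$ are non-negative,
\begin{equation}\label{eq:lambda}
(L_{k-1}u^k)_i\ge\lambda(L_ku^k)_i.
\end{equation}
This proves \eqref{eq:ind} for $k-1$. Hence $u^0\ge u^1\ge\dots\ge u^N$, and Lemma \ref{lem:conv} gives (b).

If (b) holds, $s\le t$ and $x\in\cD_s$, then $g(x)\le v(t,x)\le v(s,x)=g(x)$. This proves (c). Under the additional assumptions, Proposition \ref{prop:converse} with $J=\bR$ shows that (c) fails whenever (a) does.
\end{proof}

\begin{remark}
The implication (a) $\Rightarrow$ (b) contains \cite[Theorem 4.1]{Mil}. There the equation is well posed and $\sigma=\sigma(x)$ is uniformly continuous. The drift is non-increasing in time, so it lies between the Lipschitz functions $\mu(T,\cdot)$ and $\mu(0,\cdot)$. Thus Assumption \ref{ass} and (a) hold. The reward is admissible, since \eqref{eq:int} and continuity of $v$ are assumed there and $g=v(T,\cdot)$. If the process lives on a proper subinterval, one composes the data with the projection onto its closure, which preserves the Lipschitz and Yamada--Watanabe conditions.
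\end{remark}

By Theorem \ref{thm:main}, for continuous non-degenerate coefficients one can go beyond condition (a) only by changing the class of rewards. The next theorem does this. In part (i), no monotonicity in time is required of the positive part of the drift. In part (ii), the reward need not be monotone.

\begin{theorem}\label{thm:second}
Let Assumption \ref{ass} hold and let $g$ be admissible. Assume one of the following.
\begin{enumerate}[(i)]
\item The reward $g$ is non-decreasing, $(H_+)$ holds, and $\mu^-$ increases relative to $\sigma^2$.
\item Both $(H_+)$ and $(H_-)$ hold, and $\mu^+,\mu^-$ increase relative to $\sigma^2$.
\end{enumerate}
Then $t\mapsto v(t,x)$ is non-increasing for every $x\in\bR$. If $g$ has polynomial growth, then $v(t,\cdot)$ is also convex on every interval disjoint from $\cD_t$.
\end{theorem}

\begin{proof}
\textit{Step 1.} Suppose that $g$ has polynomial growth. Take $F=\partial J_+$ in case (i) and $F=\partial J_+\cup\partial J_-$ in case (ii). In case (i) every $u^k$ is non-decreasing in space. We prove by backward induction that
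\begin{equation}\label{eq:ind2}
L_ku^{k+1}\ge0\quad\text{and}\quad\Delta u^{k+1}\ge0\qquad\text{on }\{u^{k+1}>g\}.
\end{equation}
For $k=N-1$ there is nothing to prove. If \eqref{eq:ind2} holds for $k$, Lemmas \ref{lem:sign} and \ref{lem:convex} give $u^k\ge u^{k+1}$, together with $L_ku^k\ge0$ and $\Delta u^k\ge0$ on $\{u^k>g\}$.

Let $k\ge1$ and $u^k_i>g_i$, and use the notation preceding \eqref{eq:lambda}. We now have $a_i'=\lambda a_i$ and $q_i'\le\lambda q_i$. In case (ii) also $p_i'\le\lambda p_i$, while in case (i) $(D_iu^k)^-=0$. In both cases, since $p_iq_i=0$,
\begin{align*}
(L_{k-1}u^k)_i&\ge\lambda\big(a_i\Delta_iu^k-p_i(D_iu^k)^--q_i(D_{i-1}u^k)^+\big)\\
&=\lambda\min\big\{a_i\Delta_iu^k,\ (L_ku^k)_i\big\}\ge0.
\end{align*}
This completes the induction, and Lemma \ref{lem:conv} gives monotonicity of $v$ in time.

If $k_n\delta\to t$ and a compact interval is disjoint from $\cD_t$, then Lemma \ref{lem:conv} shows that $u^{k_n}>g$ at all its grid points for large $n$. Hence $\Delta u^{k_n}\ge0$ there, and $v(t,\cdot)$ is convex on that interval.

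\textit{Step 2.} For a general admissible $g$, let $g_R=g$ on $[-R,R]$, with $R$ large. If $g$ is convex and non-decreasing on some half-line $[y,\infty)$, continue it beyond $R$ by its right tangent at $R$. Otherwise continue it by the constant $g(R)$. Use the reflected rule to the left of $-R$. Then $g_R$ has linear growth, satisfies the hypothesis of Lemma \ref{lem:trunc}, and is non-decreasing if $g$ is.

For large $R$, the function $g_R$ also inherits each of $(H_\pm)$ from $g$. By symmetry it is enough to check the continuation to the right, on a component of $J_\pm$ that is unbounded above. If $g$ is non-increasing on that component, the continuation is constant. This preserves monotonicity, and it preserves convexity if $g$ is convex there. If not, $g$ is non-decreasing near $+\infty$, and so is the continuation. In the case of $J_+$, the function $g$ is then also convex near $+\infty$, and the tangent preserves convexity.

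Step 1 therefore applies to $g_R$, and we conclude by letting $R\to\infty$.
\end{proof}

\begin{remark}
For continuous $\mu$ and $\sigma=\sigma(x)$, the drift assumption of \cite[Theorem 4.2]{Mil} says that $\mu^-$ is non-decreasing in time. That theorem also assumes $\sigma^2\partial_{xx}v+2\mu\partial_xv\ge0$ at continuation points where $\mu\ge0$. By the equation for $v$, this is the inequality $\partial_tv\le0$ at those points. The sufficient condition on the data given in \cite[Remark 4.3]{Mil} is convexity of $g$ and of $x\mapsto X^{t,x}_s$. Differentiating $\bE X_s^{t,x}$ at $s=t$ shows that $\mu(t,\cdot)$ is then convex, so this situation is covered by Theorem \ref{thm:second}(i). We do not claim to cover every case in which the inequality for $v$ happens to hold.
\end{remark}

\begin{remark}
Neither half of $(H_+)$ can be omitted from part (i). Let $\sigma=1$. For $\mu(t,x)=t$, Proposition \ref{prop:converse} shows that a condition on $g$ is needed. Next, let $g(x)=x$ and let $\mu\ge0$ be smooth, non-zero and compactly supported in $(T/2,T)\times\bR$. Then $v(t,x)-x=\bE\int_t^T\mu(s,X_s^{t,x})\ud s$. At $t=T/2$ this function of $x$ is continuous, non-negative, non-zero and vanishes at infinity. At $t=0$ it is a Gaussian average of its values at $T/2$. Hence $v(0,x)<v(T/2,x)$ at any point where $v(T/2,x)-x$ is maximal.
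\end{remark}

For mean-reverting drifts we obtain a second exact criterion. Call $g$ \emph{V-shaped at $c$} if it is non-increasing on $(-\infty,c]$ and non-decreasing on $[c,\infty)$.

\begin{corollary}\label{cor:V}
Let Assumption \ref{ass} hold. Suppose that $(x-c)\mu(t,x)\le0$ for some $c\in\bR$ and all $(t,x)$, and that $|\mu(t,\cdot)|$ is convex for every $t$. If $|\mu|$ increases relative to $\sigma^2$, then $v$ is non-increasing in time for every admissible reward that is V-shaped at $c$. The converse holds if $\mu$ and $\sigma$ are continuous on $[0,T]\times\bR$ and $\sigma$ never vanishes.
\end{corollary}

\begin{proof}
We have $\mu(t,c)=0$, so $\mu^+(t,x)=|\mu(t,x\wedge c)|$ and $\mu^-(t,x)=|\mu(t,x\vee c)|$ are convex in $x$. A V-shaped reward is non-increasing on $J_+\subseteq(-\infty,c)$ and non-decreasing on $J_-\subseteq(c,\infty)$. Thus Theorem \ref{thm:second}(ii) applies.

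Conversely, suppose that $|\mu|/\sigma^2$ fails to be non-decreasing in time at some $z>c$. Proposition \ref{prop:converse} with $J=(c,\infty)$ gives a V-shaped reward whose value is not non-increasing in time. The case $z<c$ follows by reflection.
\end{proof}

Finally, we translate these results into statements about boundaries.

\begin{corollary}\label{cor:boundary}
If $v$ is non-increasing in time, then $\cD_s\subseteq\cD_t$ for $s\le t$. In particular, if $\bR\setminus\cD_t$ is a non-empty interval $(b_1(t),b_2(t))$ for each $t<T$, with infinite endpoints allowed, then $b_1$ is non-decreasing and $b_2$ is non-increasing.
\end{corollary}

\begin{proof}
The inclusion was shown in the proof of Theorem \ref{thm:main}. It makes the intervals nested.
\end{proof}

\section{Extension to discounting and time-dependent rewards}\label{sec:ext}

The sufficiency part of Theorem \ref{thm:main} extends to problem \eqref{eq:V}, with the running reward and the discount rate also measured against $\sigma^2$.

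\begin{theorem}\label{thm:ext}
Let Assumption \ref{ass} hold, and let $f,g,r$ satisfy the measurability, continuity and growth conditions at the start of Section \ref{sec:chain}. Assume that
\begin{enumerate}[(i)]
\item $g$ and $f(t,\cdot)$ are non-decreasing, for every $t$;
\item the functions $\mu$, $f-rg$ and $-r$ decrease relative to $\sigma^2$.
\end{enumerate}
Then $V$ is non-increasing in $t$ and non-decreasing in $x$.
\end{theorem}

\begin{proof}
By (i), every $u^k$ is non-decreasing in space. Write
$$A_ku=L_ku+\big(f(s_k,\cdot)-r(s_k)g\big)-r(s_k)(u-g).$$
Since $u^k\ge g$, assumption (ii) and \eqref{eq:lambda} give $(A_{k-1}u^k)_i\ge\lambda(A_ku^k)_i$. With Lemma \ref{lem:sign}, backward induction now shows that $A_ku^{k+1}\ge0$ on $\{u^{k+1}>g\}$ and that $u^k\ge u^{k+1}$, for every $k$. Lemma \ref{lem:conv} completes the proof.
\end{proof}

\begin{remark}
Suppose that the terminal reward is $g\in C^{1,2}([0,T]\times\bR)$, and that it has polynomial growth together with its derivatives. By It\^o's formula, $V-g$ is the value of \eqref{eq:V} with terminal reward $0$ and running reward $h:=f+\cL g-rg$. Assume that $h$ is non-decreasing in $x$ and that $\mu,h,-r$ decrease relative to $\sigma^2$. Theorem \ref{thm:ext} then shows that the stopping region is $\{x\le b(t)\}$ for a non-decreasing $b$ with values in $[-\infty,\infty]$. The case $\sigma=\sigma(x)$, $r=0$ is \cite[Theorem 5.4]{Mil}. That theorem assumes an integrability condition and continuity of the value, in place of our growth and continuity conditions on the data.
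\end{remark}

\section{Optimal stopping under incomplete information}\label{sec:prior}

Suppose that one observes $X_t=Yt+W_t$, where $Y$ is independent of $W$ and has a law $\nu$ with finite mean. In its own filtration, $X$ solves \eqref{eq:X} with $\sigma=1$ and
$$\mu(t,x)=\int y\,\nu_{t,x}(\ud y),\qquad\nu_{t,x}(\ud y):=\frac{\e^{xy-y^2t/2}\nu(\ud y)}{\int\e^{xz-z^2t/2}\nu(\ud z)};$$
see \cite{BC} and \cite[Section 6]{Mil}. The drift is smooth for $t>0$.

Assumption \ref{ass} holds on $[t_0,T]$ for every $t_0>0$. To check linear growth, put $m(t,x):=\int y^2\nu_{t,x}(\ud y)$. The denominator above is at least $\e^{-C(1+|x|)}$ for some $C$, and $xy-y^2t/4\le x^2/t$. By Jensen's inequality,
$$\frac t4\,\mu^2(t,x)\le\frac t4\,m(t,x)\le\log\int\e^{y^2t/4}\nu_{t,x}(\ud y)\le\frac{x^2}t+C(1+|x|).$$

\begin{proposition}\label{prop:prior}
The value $v$ is non-increasing in $t\in(0,T]$ for every continuous non-decreasing reward of polynomial growth if and only if
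\begin{equation}\label{eq:prior}
y+y'\ge0\qquad\text{for all distinct }y,y'\in\operatorname{supp}\nu.
\end{equation}
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main} on the intervals $[t_0,T]$, the first property is equivalent to $\partial_t\mu\le0$ on $(0,T)\times\bR$. Differentiation gives
$$\partial_t\mu=-\frac12\partial_xm=-\frac14\iint(y-y')^2(y+y')\,\nu_{t,x}(\ud y)\nu_{t,x}(\ud y').$$
Hence \eqref{eq:prior} is sufficient.

Conversely, fix $t\in(0,T)$, suppose that $m(t,\cdot)$ is non-decreasing, and let $\ell:=\inf\operatorname{supp}\nu$. For each $y>\ell$ we have $\nu_{t,x}((y,\infty))\to0$ as $x\to-\infty$. Therefore
$$m(t,x)\ge\lim_{z\to-\infty}m(t,z)\ge\ell^2\qquad\text{for all }x,$$
and in particular $\ell$ is finite. If \eqref{eq:prior} fails, the support meets $(\ell,-\ell)$, so $\nu((\ell,y_0])>0$ for some $y_0<-\ell$. There are then $c_1,c_2>0$ such that, for $x<0$,
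$$\int(y^2-\ell^2)\e^{xy-y^2t/2}\nu(\ud y)\le-c_1\e^{xy_0}+c_2\e^{-x\ell}.$$
The right-hand side is negative for sufficiently negative $x$. This contradicts $m\ge\ell^2$.
\end{proof}

For two-point priors, \eqref{eq:prior} is the sufficient condition found in \cite[Section 7.3]{Mil}. In general it allows the priors on $[0,\infty)$, and those with one negative atom $\ell$ and the remaining mass in $[-\ell,\infty)$. For any other prior, a particular reward may still have a monotone boundary, but some smooth bounded non-decreasing reward has a stopping region that does not grow monotonically.

\section{Examples}\label{sec:examples}

\subsection{Time-dependent volatility}
Let $\mu(t,x)=\e^t$ and $\sigma^2(t,x)=\e^t(2+t\sin^2x)$. The drift is strictly increasing in time, yet Theorem \ref{thm:main} gives a growing stopping region for every admissible non-decreasing reward. In contrast, for $\mu=1$ and $\sigma(t,x)=\e^{-t}$, statement (c) of that theorem fails. So when $\sigma$ depends on time, a non-increasing drift is neither necessary nor sufficient.

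Consider next the American put in the local volatility model
$$\ud X_t=(r(t)-d(t))X_t\ud t+\varsigma(t,X_t)X_t\ud W_t,\qquad X_t>0.$$
Here $r,d\ge0$ and $\varsigma>0$ are bounded and Borel, and $x\mapsto x\varsigma(t,x)$ is Lipschitz uniformly in $t$. Suppose that
$$t\mapsto\frac{r(t)}{\varsigma^2(t,x)}\qquad\text{and}\qquad t\mapsto\frac{r(t)-d(t)}{\varsigma^2(t,x)}$$
are non-decreasing for every $x>0$. Extend the drift and diffusion coefficients by zero to $x\le0$, and use $\lambda(s,t,1)$ in \eqref{eq:rel} at those points. Theorem \ref{thm:ext}, applied to $-X$ with $f=0$, shows that the price is non-increasing in time and that the exercise region grows. This extends the result of \cite{O} for the put to level-dependent volatility.

\subsection{Mean reversion}
Let $\mu(t,x)=\vartheta(t)(c(t)-x)$, where $\vartheta\ge0$ is non-decreasing and $c$ is non-increasing on $[0,T]$. Let $\sigma=\sigma(x)$ be Lipschitz or $\frac12$-H\"older. Then $\mu^+$ is convex in space and $\mu^-$ is non-decreasing in time. Theorem \ref{thm:second}(i) applies to every admissible non-decreasing reward that is convex on $(-\infty,c(0))$. One example is the capped call $(x\wedge K_2-K_1)^+$ with $K_1<K_2$ and $K_2\ge c(0)$, which is not convex on $\bR$.

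\subsection{Pinned diffusions}
For a process that is pinned at time $T$, the restriction on the shape of the reward in Corollary \ref{cor:V} can be removed.

\begin{proposition}\label{prop:bridge}
Let $\mu$ and $\sigma$ be defined on $[0,T)\times\bR$ and satisfy Assumption \ref{ass} on $[0,T']$ for every $T'<T$. Suppose that, for some $c\in\bR$,
\begin{enumerate}[(i)]
\item $X^{t,x}_s\to c=:X^{t,x}_T$ almost surely as $s\uparrow T$, for every $t<T$ and $x\in\bR$;
\item $(x-c)\mu(t,x)\le0$, the function $|\mu(t,\cdot)|$ is convex for every $t$, and $|\mu|$ increases relative to $\sigma^2$.
\end{enumerate}
Then, for every continuous $g$ satisfying \eqref{eq:int} for $t<T$, the value $v$ is non-increasing in $t\in[0,T)$, and $\cD_s\subseteq\cD_t$ for $s\le t<T$.
\end{proposition}

\begin{proof}
Let $g^*(x)$ be the maximum of $g$ over the closed interval with endpoints $c$ and $x$. Then $g^*\ge g$, and $g^*$ is continuous and V-shaped at $c$. After any time $s$, the path visits every point between $X_s$ and $c$. Hence $g^*$ satisfies \eqref{eq:int}. For the same reason, given a stopping time $\tau$, the stopping time
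$$\tau':=\inf\{s\ge\tau:g(X_s)\ge g^*(X_\tau)\}$$
is at most $T$. It follows that $g$ and $g^*$ have the same value function.

By Corollary \ref{cor:V}, the value of $g^*$ with horizon $T'<T$ is non-increasing in time. It converges to $v$ as $T'\uparrow T$, by dominated convergence applied to $g^*(X_{\tau\wedge T'})$. Thus $v$ is non-increasing in time, and the inclusion follows as in Corollary \ref{cor:boundary}.
\end{proof}

For example, let $\mu(t,x)=-\alpha x/(T-t)$ with $\alpha>0$. Let $\sigma>0$ be bounded, Borel and Lipschitz in $x$ uniformly in $t$, and suppose that $(T-t)\sigma^2(t,x)$ is non-increasing in $t$. Then (ii) holds with $c=0$. Condition (i) follows from
$$X_s=(T-s)^\alpha\Big(\frac{x}{(T-t)^\alpha}+\int_t^s\frac{\sigma(\theta,X_\theta)}{(T-\theta)^\alpha}\ud W_\theta\Big)$$
and the law of the iterated logarithm, since the quadratic variation of the integral is $O((T-s)^{-\alpha'})$ for some $\alpha'\in(0,2\alpha)$.

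The choice $\alpha=\sigma=1$ is the Brownian bridge. In that case the conclusion can also be obtained directly once $g$ is replaced by $g^*$. The time change used by Shepp \cite{She} turns the bridge into $(x+W_\theta)/(1+\theta/(T-t))$, $\theta\ge0$, and this quantity moves towards $0$ as $t$ increases.

For the bridge, $\mu/\sigma^2$ increases in time on $\{x<0\}$. So the converse in Theorem \ref{thm:main} does not extend to drifts that blow up at the horizon.

\begin{thebibliography}{99}

\bibitem{AJO}
S.~Assing, S.~Jacka, and A.~Ocejo.
\newblock Monotonicity of the value function for a two-dimensional optimal stopping problem.
\newblock {\em The Annals of Applied Probability}, 24(4):1554--1584, 2014.

\bibitem{BC}
A.~Bain and D.~Crisan.
\newblock {\em Fundamentals of Stochastic Filtering}.
\newblock Springer, 2009.

\bibitem{BDM}
A.~Blanchet, J.~Dolbeault, and R.~Monneau.
\newblock On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients.
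\newblock {\em Journal de Math\'ematiques Pures et Appliqu\'ees}, 85(3):371--414, 2006.

\bibitem{DA15}
T.~De~Angelis.
\newblock A note on the continuity of free-boundaries in finite-horizon optimal stopping problems for one-dimensional diffusions.
\newblock {\em SIAM Journal on Control and Optimization}, 53(1):167--184, 2015.

\bibitem{DA22}
T.~De~Angelis.
\newblock Stopping spikes, continuation bays and other features of optimal stopping with finite-time horizon.
\newblock {\em Electronic Journal of Probability}, 27:1--41, 2022.

\bibitem{DAM}
T.~De~Angelis and A.~Milazzo.
\newblock Optimal stopping for the exponential of a Brownian bridge.
\newblock {\em Journal of Applied Probability}, 57(1):361--384, 2020.

\bibitem{Eks}
E.~Ekstr\"om.
\newblock Properties of American option prices.
\newblock {\em Stochastic Processes and their Applications}, 114(2):265--278, 2004.

\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz.
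\newblock {\em Markov Processes: Characterization and Convergence}.
\newblock Wiley, 1986.

\bibitem{Hob}
D.~G. Hobson.
\newblock Volatility misspecification, option pricing and superreplication via coupling.
\newblock {\em The Annals of Applied Probability}, 8(1):193--205, 1998.

\bibitem{JL}
S.~D. Jacka and J.~R. Lynn.
\newblock Finite-horizon optimal stopping, obstacle problems and the shape of the continuation region.
\newblock {\em Stochastics and Stochastics Reports}, 39(1):25--42, 1992.

\bibitem{JT}
S.~Janson and J.~Tysk.
\newblock Volatility time and properties of option prices.
\newblock {\em The Annals of Applied Probability}, 13(3):890--913, 2003.

\bibitem{KD}
H.~J. Kushner and P.~Dupuis.
\newblock {\em Numerical Methods for Stochastic Control Problems in Continuous Time}.
\newblock Springer, second edition, 2001.

\bibitem{Mil}
A.~Milazzo.
\newblock On the monotonicity of the stopping boundary for time-inhomogeneous optimal stopping problems.
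\newblock {\em Journal of Optimization Theory and Applications}, 2024. Numbering refers to arXiv:2301.05458.

\bibitem{O}
H.-C. O, S.-G. Jang, I.-G. Jon, M.-C. Kim, G.-R. Kim, and H.-Y. Kim.
\newblock The binomial tree method and explicit difference schemes for American options with time dependent coefficients.
\newblock arXiv:1505.04573, 2015.

\bibitem{She}
L.~A. Shepp.
\newblock Explicit solutions to some problems of optimal stopping.
\newblock {\em The Annals of Mathematical Statistics}, 40(3):993--1010, 1969.

\bibitem{SV}
D.~W. Stroock and S.~R.~S. Varadhan.
\newblock {\em Multidimensional Diffusion Processes}.
\newblock Springer, 1979.

\end{thebibliography}

\end{document}
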